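\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\par\noindent{\bf Proof:} }{\ {\bf (End of Proof)}\par\medskip}

\title{Effects of Additional Data on Bayesian Clustering\\ with Redundant Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\sloppy
\maketitle

\begin{abstract}
A mixture model used for clustering often has more components than there are clusters.
The effect of additional data on the accuracy of Bayesian clustering has been calculated for models without such redundancy.
There it is of order $1/n$, and an eigenvalue condition decides whether the data help.
We first prove that this condition always holds when the component densities are positive.
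We then allow any number of redundant components and expand the difference of the errors up to $o(1/n)$
for five kinds of additional data, assuming second-order identifiability of the components.
New terms of orders $\ln n/n$ and $\ln\ln n/n$ appear, and we find their coefficients for all values of the Dirichlet hyperparameters.
Four of the five kinds always improve the accuracy, at least as much as in the model without redundancy.
The fifth, unlabeled data with a changed class prior, degrades it in an explicit range of hyperparameters.
The error can then grow by an arbitrarily large factor, although the model is correctly specified.
\end{abstract}

\section{Introduction}
In a mixture model, each observation carries a hidden label that names the component from which it was drawn.
Bayesian clustering estimates these latent variables by their posterior distribution.
\citet{Y14} measured the accuracy of this estimate by the Kullback-Leibler divergence,
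and expressed the asymptotic error through the Fisher information matrices of the labeled and unlabeled data.

The data to be clustered often come with a second data set,
which may have labels, further features, or different class proportions.
Such a set carries information, but it may also require more parameters.
After studies of labeled additional data \citep{Y15a,Y15b}, \citet{Y16b} gave a unified analysis of this trade-off.
The main theorem of that paper states that additional data reduce the error by $C_0/n+o(1/n)$,
where $C_0$ is determined by two sets of eigenvalues.
It leaves the sign of $C_0$ open, and it assumes that the model has exactly as many components as the data source.

In practice the number of clusters is unknown, and it is common to fit a model with spare components.
The model is then singular, and its behavior depends on the Dirichlet prior of the mixing ratio \citep{W09,RM11}.
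Without additional data, the clustering error has the larger order $\ln n/n$ \citep{Y16a}.
Recent studies of redundant mixtures give limit laws for maximum-likelihood and variational estimators from a single sample \citep{LPRH26,PLH26}.
Harm caused by additional data has been studied for misspecified models \citep{YP11}
and for unsuitable priors in prediction \citep{WMAZ21}, and \citet{CN26} give minimax thresholds for transfer in high-dimensional clustering.
To our knowledge, the effect of additional data on Bayesian clustering with redundant components has not been determined.

In the present paper, we determine this effect for five families of additional data, which include all the types of example in \citet{Y16b}.
We show that $C_0$ is always positive for positive component densities, so that no trade-off exists in the regular case.
With redundant components, $C_0/n$ remains an asymptotic lower bound on the improvement for four of the families.
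For the fifth family the trade-off is real, and it appears at the leading order $\ln n/n$ of the error.

Section \ref{sec:Bayes} defines the clustering task.
Section \ref{sec:Data} introduces the additional data and settles the sign of $C_0$.
Section \ref{sec:Main} states and proves the main theorem and applies it to the choice of hyperparameters.
Sections \ref{sec:Dis} and \ref{sec:Con} contain a discussion and the conclusion.

\section{Bayesian Clustering with Redundant Components}
\label{sec:Bayes}
The learning model has $K$ components:
\begin{align*}
p(x,y|w)=a_yf(x|b_y),\qquad p(x|w)=\sum_{k=1}^K a_kf(x|b_k),
\end{align*}
where $w$ consists of the mixing ratio $a$ and the component parameters.
The pairs $(x_1,y_1),\dots,(x_n,y_n)$ are drawn independently from
\begin{align*}
q(x,y)=a^*_yf(x|b^*_y),\qquad a^*_y>0,\qquad y\in\{1,\dots,K^*\},
\end{align*}
where $2\le K^*\le K$. The number of redundant components is
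\begin{align*}
r=K-K^*.
\end{align*}
We call the model with $K^*$ components the \emph{minimal model}.

Only $X^n=\{x_1,\dots,x_n\}$ is observed.
For a prior $\varphi$, the estimate of $Y^n=\{y_1,\dots,y_n\}$ and its error are
\begin{align*}
p(Y^n|X^n)=\frac{\int\prod_{j}p(x_j,y_j|w)\varphi(w)dw}{\int\prod_{j}p(x_j|w)\varphi(w)dw},\qquad
D(n)=\frac1nE\bigg[\ln\frac{q(Y^n|X^n)}{p(Y^n|X^n)}\bigg],
\end{align*}
where the expectation is over the data and the labels.

We write $x_+=\max(x,0)$. The relation $A\lesssim B$ means $A\le CB$ for a constant $C$ that depends on neither $n$ nor the variable parameter.
We write $A\asymp B$ if both $A\lesssim B$ and $B\lesssim A$.

\section{Formal Definition of the Additional Data}
\label{sec:Data}
This section describes the additional data and then examines the regular case.

\subsection{Five Cases of Additional Data Sets}
Each component parameter is divided into three blocks,
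\begin{align*}
b=(b^{(1)},b^{(2)},b^{(3)})\in B_1\times B_2\times B_3,
\end{align*}
where $B_l$ is a compact box of dimension $e_l$, with $e_1,e_3\ge0$ and $e_2\ge1$.
The density $f(x|b)$ depends on $(b^{(1)},b^{(2)})$.
The components of the additional data have a density $g(x|b)$, possibly on another space, that depends on $(b^{(2)},b^{(3)})$.
Thus $b^{(2)}$ is the shared block. The basic situation is $g=f$ and $e_1=e_3=0$.

Let $u$ be the collection of all parameters, and let $c$ be a second mixing ratio.
We consider the following models $p_a(z|u)$, where $z$ is $x$ or $(x,y)$.
\begin{center}
\begin{tabular}{cll}
Case & $p_a(z|u)$ & Typical use\\ \hline
1 & $a_yg(x|b_y)$ & semi-supervised learning\\
2 & $\sum_ka_kg(x|b_k)$ & more unlabeled data, or added features\\
3 & $g(x|b_1)$ & labeled data from one cluster\\
4 & $c_yg(x|b_y)$ & labeled data, changed class prior\\
5 & $\sum_kc_kg(x|b_k)$ & unlabeled data, changed class prior
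\end{tabular}
\end{center}
The additional data set $D_a$ is independent of $(X^n,Y^n)$.
It consists of $\alpha n$ independent draws from $q_a$, which is the $K^*$-component version of $p_a$ at the true values $a^*,b^*,c^*$.
The ratio $\alpha>0$ is fixed, and $\alpha n$ is an integer.

Under the prior, $a$, $c$ and all the blocks $b_k^{(l)}$ are independent.
The vectors $a$ and $c$ have symmetric Dirichlet distributions with hyperparameters $\eta>0$ and $\eta'>0$.
Each $b^{(l)}_k$ has a continuous positive density on $B_l$ that does not depend on $k$.

We assume the following conditions, of which (A1) and (A2) apply to both $f$ and $g$.
\begin{description}
\item[(A1)] The density $f$ is positive. For each $j\le K^*$, the map $b\mapsto f(\cdot|b)/f(\cdot|b_j^*)$
is of class $C^2$ with values in $L^4(f(\cdot|b_j^*))$, and its logarithm is bounded in this space.
\item[(A2)] At any $K+K^*$ distinct values of its parameter, the functions given by $f$,
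its first partial derivatives and its distinct second partial derivatives are linearly independent.
\item[(A3)] The $b_j^*$ are interior points, their shared blocks are distinct, and $c_j^*>0$.
\end{description}
Condition (A2) is the strong identifiability of \citet{C95}.
Gaussian densities with unknown mean and known covariance satisfy (A1) and (A2) in every dimension,
and so do Poisson densities with positive mean.

\subsection{Error Function and the Regular Case}
The estimate $p(Y^n|X^n,D_a)$ is obtained by inserting the likelihood $\prod_{z\in D_a}p_a(z|u)$ into both integrals of $p(Y^n|X^n)$ and integrating over $u$.
Its error is
\begin{align*}
D_a(n)=\frac1nE\bigg[\ln\frac{q(Y^n|X^n)}{p(Y^n|X^n,D_a)}\bigg].
\end{align*}

Let $\theta=(\theta_1,\theta_2,\theta_3)$ be the parameter of the minimal model, and let $\theta^*$ be its true value.
The three parts are used by the initial data only, by both data sets, and by the additional data only.
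Their dimensions are $d_1$, $d_2\ge1$ and $d_3$.
At $\theta^*$, let $I_{XY}$ and $I_X$ be the Fisher information matrices of $(x,y)$ and of $x$ for $(\theta_1,\theta_2)$,
and let $I_Z$ be that of $z$ for $(\theta_2,\theta_3)$. They are positive definite by (A2).
After padding with zeros, put
\begin{align*}
J_{XY}=I_{XY}+\alpha I_Z,\qquad J_X=I_X+\alpha I_Z.
\end{align*}
Let $\tilde K_{22}$, $\tilde L_{22}$ and $\tilde A_{22}$ be the $\theta_2$-blocks of $I_{XY}^{-1}$, $I_X^{-1}$ and $I_Z^{-1}$.
For the minimal model, Theorem 9 of \citet{Y16b} gives $D(n)-D_a(n)=C_0/n+o(1/n)$ from an expansion around the single point $\theta^*$, where
\begin{align}
C_0=\frac12\ln\frac{\det I_{XY}\det J_X}{\det I_X\det J_{XY}}
=\frac12\ln\frac{\det(\tilde A_{22}+\alpha\tilde L_{22})}{\det(\tilde A_{22}+\alpha\tilde K_{22})}.\label{eq:C0}
\end{align}
The eigenvalue condition in that theorem is the inequality $C_0>0$.
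We use from it only the matrix identity in Eq.~(\ref{eq:C0}).
The next result holds for an arbitrary additional model, and not only for Cases 1--5.

\begin{theorem}
\label{th:pos}
Suppose that $f$ is positive, $K^*\ge2$, $d_2\ge1$, and $I_X$ and $I_Z$ are positive definite. Then $C_0>0$.
\end{theorem}
\begin{proof}
Let $s(x,y)$ be the score of the labeled model. The score of the unlabeled model is $E[s|x]$, so that
$I_{XY}-I_X=E[\mathrm{Cov}(s|x)]\succeq0$.
Hence $\tilde L_{22}\succeq\tilde K_{22}$, and $C_0>0$ unless these blocks are equal.

Assume that they are equal, and let $\mathbf e$ be the unit vector of a shared coordinate.
Since $I_X^{-1}-I_{XY}^{-1}$ is positive semidefinite, the vectors $I_X^{-1}\mathbf e$ and $I_{XY}^{-1}\mathbf e$ coincide. Call this vector $v$.
Then $(I_{XY}-I_X)v=0$. All labels have positive probability given $x$, so $v^\top s(x,y)$ does not depend on $y$ for almost every $x$.

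The matrix $I_{XY}$ is block diagonal, with one block for $a$ and one for each $b_j$. Thus $v$ lies in the block of $\mathbf e$.
If this is the block of $b_j$, then $v^\top s$ vanishes for $y\ne j$.
If it is the block of $a$, then $v^\top s$ is a centered function of $y$ alone.
In both cases $v^\top s=0$, which contradicts $v^\top I_{XY}v>0$.
\end{proof}

\section{Effective and Harmful Additional Data Sets}
\label{sec:Main}
We now allow any number of redundant components.

\subsection{Asymptotic Difference of the Errors}
The difference of the errors can be larger than $1/n$, so we extend the definition of \citet{Y16b} as follows.
\begin{definition}
The data set $D_a$ is \emph{effective} if $n\{D(n)-D_a(n)\}$ has a limit in $(0,\infty]$.
It is \emph{harmful} if this quantity has a limit in $[-\infty,0)$.
\end{definition}

For a finite list of real numbers whose maximum $x$ occurs $m$ times, define
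\begin{align*}
[x_1,\dots,x_p]=n^{x/4}(\ln n)^{m-1}.
\end{align*}
For example, $[0,x]$ equals $1$, $\ln n$ or $n^{x/4}$ when $x$ is negative, zero or positive. Put
\begin{align*}
\beta=2\eta-e_1-e_2,\qquad \beta'=2\eta'-e_2-e_3,\qquad \gamma=\beta+\beta'+e_2.
\end{align*}
Let $M_n$ be the largest of the three quantities
\begin{align}
&\big[0,\{(r-j)\beta+j\gamma-e_2\}_j\big],\qquad \big[0,\{(r-j)\beta'+j\gamma-e_2\}_j\big],\nonumber\\
&\big[r\gamma-e_2,\{j(\gamma-1)\}_j\big],\label{eq:M}
\end{align}
where $\{\cdot\}_j$ stands for the $r+1$ entries with $j=0,\dots,r$, repetitions included.

\begin{theorem}
\label{th:main}
Assume (A1)--(A3), and let $r\ge0$.
\begin{enumerate}
\item[(i)] There is a finite constant $C_1$ such that
\begin{align*}
D(n)-D_a(n)=\frac{\ln Q_n+C_0+C_1}{n}+o\bigg(\frac1n\bigg),
\end{align*}
where $C_0>0$ is the coefficient (\ref{eq:C0}) of the minimal model, and
\begin{align*}
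Q_n=\begin{cases}
n^{r\eta/2}\,[0,\beta]^r & \text{in Case 1},\\
[0,\beta]^r/[0,\beta-e_3]^r & \text{in Case 2},\\
1 & \text{in Case 3},\\
[0,\beta]^r/[0,r\beta-e_2] & \text{in Case 4},\\
[0,\beta]^r\,[0,r\beta'-e_2]/M_n & \text{in Case 5}.
\end{cases}
\end{align*}
\item[(ii)] In Cases 1--4, either $Q_n\to\infty$, or $Q_n=1$ and $C_1\ge0$.
These data sets are therefore effective for all $r$, $\alpha$, $\eta$ and $\eta'$.
\item[(iii)] If $r=0$, then $Q_n=1$. The constant $C_1$ is $0$ in Cases 2 and 5, $\ln K$ in Case 3, and $\ln K!$ in Cases 1 and 4.
\end{enumerate}
\end{theorem}
For large $n$, $Q_n$ is a power of $n$ times a power of $\ln n$.
So $D_a$ is effective if and only if $Q_n\to\infty$, or $Q_n=1$ for large $n$ and $C_0+C_1>0$.
The leading coefficient has a simple form.

\begin{corollary}
\label{cor:phase}
Let $r\ge1$, and put
\begin{align*}
\Delta=\min(r\beta,0)+\min(r\beta',e_2)+re_2-\min(r,e_2).
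\end{align*}
Then $D(n)-D_a(n)=\{\Lambda+o(1)\}\ln n/n$, where
\begin{align*}
4\Lambda=\begin{cases}
2r\eta+r\beta_+ & \text{in Case 1},\\
r\min(\beta_+,e_3) & \text{in Case 2},\\
0 & \text{in Case 3},\\
\min(r\beta_+,e_2) & \text{in Case 4},\\
\min(r\beta_+,e_2,-\Delta) & \text{in Case 5}.
\end{cases}
\end{align*}
Thus the additional data are harmful at the order $\ln n/n$ exactly in Case 5 with $\Delta>0$.
In Case 5 with $e_1=e_3=0$, $\beta\le0$ and $r\beta'\ge e_2$,
\begin{align}
\lim_{n\to\infty}\frac{D_a(n)}{D(n)}=2+\frac{(e_2-r)_+}{2r\eta}.\label{eq:ratio}
\end{align}
\end{corollary}
When $e_2>r$, the limit (\ref{eq:ratio}) is arbitrarily large for small $\eta$.

\subsection{Proof of Theorem \ref{th:main}}
We write the difference of the errors in terms of four marginal likelihoods (Step 1).
Each expected log marginal likelihood is the logarithm of a prior volume plus a convergent term (Steps 2--4).
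We then calculate the volumes (Step 5) and compare the constant terms (Step 6).
Throughout, $\epsilon=n^{-1/2}$.

\subsubsection*{Step 1: Reduction to four experiments}
We refer to $X^n$, $(X^n,Y^n)$, $(X^n,D_a)$ and $(X^n,Y^n,D_a)$ as the \emph{experiments} $X$, $XY$, $Xa$ and $XYa$.
Each consists of one or two i.i.d.\ samples.

Put $a_0=\sum_{k>K^*}a_k$ and $\bar a_j=a_j/(1-a_0)$ for $j\le K^*$.
If $N$ labeled observations use the mixing ratio $a$, their likelihood is $(1-a_0)^N$ times the likelihood with $\bar a$ in place of $a$.
Under the prior, $\bar a$ has the Dirichlet distribution of the minimal model and is independent of $(a_k)_{k>K^*}$.
We absorb the factor $(1-a_0)^N$ into the prior. This produces the normalizing constant
\begin{align*}
\pi(N)=\frac{\Gamma(K\eta)\Gamma(N+K^*\eta)}{\Gamma(K^*\eta)\Gamma(N+K\eta)}
=\frac{\Gamma(K\eta)}{\Gamma(K^*\eta)}N^{-r\eta}\{1+o(1)\},
\end{align*}
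and for $r\ge1$ it changes the law of $a_0$ to $\mathrm{Beta}(r\eta,K^*\eta+N)$.
We treat $c$ in the same way and integrate out all parameters that are no longer used.
From now on, a labeled sample is modeled with $\bar a$ or $\bar c$.

Let $\varphi_n$ be the resulting prior. It depends on $n$ only when a labeled and an unlabeled sample share a mixing ratio.
This happens for $Xa$ in Case 1 and for $XYa$ in Case 2, and we call these two experiments \emph{exceptional}.
Let $Z$ be the marginal likelihood under $\varphi_n$ divided by the true density of the data. The definitions of the errors give
\begin{align}
nD(n)&=-\ln\pi(n)+E\ln Z_X-E\ln Z_{XY},\label{eq:D}\\
n\{D(n)-D_a(n)\}&=\ln\Pi_n+E\ln\frac{Z_X}{Z_{Xa}}-E\ln\frac{Z_{XY}}{Z_{XYa}}.\label{eq:four}
\end{align}
Here $\Pi_n=\pi(n+\alpha n)/\{\pi(n)\pi(\alpha n)\}$ in Case 1. In the other cases the normalizing constants cancel, and $\Pi_n=1$.

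Fix an experiment. Let $H_i$ and $H_a$ be the spaces of centered square-integrable functions of one initial and one additional observation. Define
\begin{align*}
S(u)=\Big(\frac{p(\cdot|u)}{q}-1,\ \sqrt\alpha\Big\{\frac{p_a(\cdot|u)}{q_a}-1\Big\}\Big)\in H=H_i\oplus H_a .
\end{align*}
The second part is omitted if there are no additional data.
For the minimal model of the experiment, let $d$ be the dimension of the parameter, $\varphi^*$ the prior density at $\theta^*$,
and $\dot S:\mathbb R^d\to H$ the derivative of $S$ at $\theta^*$.
The Gram matrix $J$ of $\dot S$ is $I_X$, $I_{XY}$, $J_X$ or $J_{XY}$, according to the experiment.

\subsubsection*{Step 2: Local geometry}
We describe the initial sample; the additional one is treated in the same way with $g$ and its own mixing ratio.
If the sample is unlabeled, put $\psi_j(b)=f(x|b)/q(x)$ for every $j$.
Let the \emph{cell} $\mathcal C_j$ consist of those $k$ for which $b_j^{*(2)}$ is the true shared block nearest to $b_k^{(2)}$, with ties broken by the smallest $j$.
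If the sample is labeled, put $\psi_j(b)=1\{y=j\}f(x|b)/q(x,y)$ and $\mathcal C_j=\{j\}$, and read $\bar a$ for $a$.
The additional sample of Case 3 counts as labeled, with only the label $1$, of weight one.
In all cases $\psi_j$ is a $C^2$ map into $L^4(q)$ by (A1), and
\begin{align}
\frac pq-1=\sum_j\Big\{\sum_{k\in\mathcal C_j}a_k\psi_j(b_k)-a_j^*\psi_j(b_j^*)\Big\}.\label{eq:S}
\end{align}
For $k\in\mathcal C_j$, let $\delta_k=b_k-b_j^*$, restricted to the coordinates that the sample uses. Put
\begin{align}
\rho=\sum_j\bigg\{\Big|\sum_{k\in\mathcal C_j}a_k-a_j^*\Big|+\Big|\sum_{k\in\mathcal C_j}a_k\delta_k\Big|
+\sum_{k\in\mathcal C_j}a_k|\delta_k|^2\bigg\}.\label{eq:rho}
\end{align}
For an experiment with two samples, $\rho$ is the sum of the two expressions.
The next lemma is a fixed-order version of the local geometry theorem of \citet{GH14}. We include the short proof.

\begin{lemma}
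\label{lem:geo}
We have $\|S(u)\|\asymp\rho(u)$, and the set of unit vectors $S(u)/\|S(u)\|$ is relatively compact.
When $\rho$ is small, each sample satisfies $E[\ln^2(p/q)]+|E\ln(p/q)|\lesssim\rho^2$.
\end{lemma}
\begin{proof}
It suffices to treat one sample. Write
\begin{align*}
\psi_j(b_k)=\psi_j(b_j^*)+\nabla\psi_j(b_j^*)\delta_k+|\delta_k|^2R_k .
\end{align*}
Then (\ref{eq:S}) is a combination of $\psi_j(b_j^*)$, $\nabla\psi_j(b_j^*)$ and $R_k$,
and the sizes of its coefficients are the terms of (\ref{eq:rho}). So, for $C^2$ maps $\psi_j$ with values in any Banach space,
\begin{align}
\|\text{right side of (\ref{eq:S})}\|\lesssim\rho\,\max_j\|\psi_j\|_{C^2}.\label{eq:upper}
\end{align}

Take any sequence of parameters with $\rho>0$.
Along a subsequence the cells are constant, and the $b_k$, the directions of the nonzero $\delta_k$ and the coefficients divided by $\rho$ all converge.
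Terms $R_k$ with $\delta_k=0$ are dropped.
If $\delta_k\to0$ with limiting direction $v$, then $R_k\to\frac12\nabla^2\psi_j(b_j^*)[v,v]$.
Otherwise the limit of $R_k$ contains a positive multiple of $\psi_j(b)$ at a point $b\ne b_j^*$.
For an unlabeled sample, this $b$ differs from all the true points by the definition of the cells.
Thus $S/\rho$ converges along the subsequence.

Suppose that the limit is zero, and apply (A2), label by label if the sample is labeled.
The coefficients of the $R_k$ are nonnegative. Hence those that lead to new points vanish in the limit.
The coefficient of each Hessian is a sum of positive semidefinite matrices, so the remaining coefficients of the $R_k$ vanish too.
Then the coefficients of $\psi_j(b_j^*)$ and $\nabla\psi_j(b_j^*)$ vanish.
This is impossible, because the sizes of the normalized coefficients sum to one. The first two claims follow.

For $t>0$ we have $\ln^2t\le4(t-1)^2\{1+(-\ln t)_+^2\}$ and $0\le t-1-\ln t\le(t-1)^2+\ln^2t$.
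For an unlabeled sample, $\ln(q/p)\le\max_{j,k}\ln\{f(x|b_j^*)/f(x|b_k)\}$.
So $(\ln(q/p))_+$ is bounded in $L^4$ by (A1). The same is true for a labeled sample when $\rho$ is small.
The last claim follows from the Cauchy-Schwarz inequality, Eq.~(\ref{eq:upper}) in $L^4$, and $E[p/q]=1$.
\end{proof}

\subsubsection*{Step 3: Limit of the rescaled prior}
Given numbers $V_n>0$, let $\nu_n$ be the image of $\varphi_n/V_n$ under $u\mapsto\sqrt nS(u)$. Consider the following property.
\begin{description}
\item[(L)] There is a measure $\nu$ on $H$, positive on every ball around $0$, such that $\int\Phi\,d\nu_n\to\int\Phi\,d\nu$
for all bounded continuous $\Phi$ with bounded support.
Moreover, $\nu_n(\|h\|\le t)$ is bounded by a polynomial in $t$ that does not depend on $n$.
\end{description}
We obtain (L) by the method of \citet{W09}.
The model need not be analytic, so we resolve a polynomial that is comparable to $\rho^2$ and then use an approximation.

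\begin{lemma}
\label{lem:limit}
Every experiment that is not exceptional satisfies (L) with $V_n=n^{-\lambda}(\ln n)^{m-1}$, for some $\lambda>0$ and some integer $m\ge1$.
Moreover, $V_n\asymp\varphi_n(\rho\le\epsilon)$.
\end{lemma}
\begin{proof}
In (\ref{eq:S}), replace $\psi_j(b)$ by the vector of all monomials up to a large degree in the coordinates used by the sample.
For a labeled sample, use a separate copy for each label.
By Hermite interpolation this vector has the independence property (A2), so the proof of Lemma \ref{lem:geo} applies to it.
The sum of the squared norms over the samples is a polynomial $P(u)\asymp\rho(u)^2$.
Next, approximate the original $\psi_j$ in $C^2$ by Bernstein polynomials.
By (\ref{eq:upper}), this gives polynomial maps $S_N(u)$ with $\sup_{\rho>0}\|S-S_N\|/\rho\to0$.

We use the resolution theorem \citep{H64,A70} in the following form.
Given finitely many nonzero real polynomials, there is a proper analytic map from a manifold onto their domain that is a diffeomorphism away from their zeros.
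In suitable coordinates around each point, the polynomials and the Jacobian are monomials times nonvanishing analytic functions.

Apply this to $P$ and to the affine functions that define the simplices and the boxes.
Take a finite partition of unity that is positive at the centers of the charts, and split the charts into orthants.
The prior becomes a finite sum of images of measures
\begin{align*}
\chi(v)\prod_iv_i^{l_i-1}\,dv,\qquad v\in[0,1]^{\dim u},
\end{align*}
under analytic maps $u(v)$. Here $\chi\ge0$ is continuous, $\chi(0)>0$, and $l_i>0$ because the prior is finite.
Also $\rho(u(v))\asymp v^k$ for a multi-index $k$.
The analytic map $S_N(u(v))$ is $O(v^k)$ on the cube, and so it is divisible by $v^k$.
By uniform convergence, $S(u(v))=v^kS^\circ(v)$, where $S^\circ$ is continuous and $\|S^\circ\|\asymp1$.

Consider a chart with $k\ne0$. Let $\lambda=\min_il_i/(2k_i)$. Let $v'$ be the $m$ coordinates that attain the minimum, and let $v''$ be the others.
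Put $t=\sqrt nv^k$, and let $\omega$ be the vector $(-k'_i\ln v'_i)_i$ normalized to have sum one.
In the variables $(t,\omega,v'')$, the measure is a constant multiple of
\begin{align*}
\chi(v)\,n^{-\lambda}t^{2\lambda-1}\Big\{\ln\frac{\sqrt n(v'')^{k''}}t\Big\}^{m-1}
\prod_i(v''_i)^{l''_i-2\lambda k''_i-1}\,dt\,d\omega\,dv''
\end{align*}
on $t\le\sqrt n(v'')^{k''}$, and all $l''_i-2\lambda k''_i$ are positive.
For almost every $(t,\omega,v'')$ we have $v'\to0$, and so $\sqrt nS\to tS^\circ(0,v'')$.
After division by $(\ln n)^{m-1}$, the logarithmic factor tends to $2^{1-m}$ and is at most $(1+|\ln t|)^{m-1}$.
Dominated convergence gives (L) for this chart.

Let $V_n$ be the asymptotically largest of the normalizations of the charts.
A chart with $k=0$ contributes to $\nu_n(\|h\|\le t)$ only if $t\gtrsim\sqrt n$, so it preserves the polynomial bound.
This proves (L). The last claim follows from (L) and $\|S\|\asymp\rho$.
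\end{proof}

\subsubsection*{Step 4: The expected log marginal likelihood}
Let $\xi$ be a measurable centered Gaussian process on $H$ with covariance $\langle h,h'\rangle$, and put
\begin{align*}
\mathcal Z(\nu)=\int e^{\xi(h)-\|h\|^2/2}\,\nu(dh).
\end{align*}
\begin{lemma}
\label{lem:free}
Under (L), $\ln\mathcal Z(\nu)$ is integrable, and $E\ln Z=\ln V_n+E\ln\mathcal Z(\nu)+o(1)$.
\end{lemma}
\begin{proof}
Let $x_j$ denote the initial observations, with their labels if these are given. For $h=(h_i,h_a)$, put
\begin{align*}
\xi_n(h)&=\sum_j\frac{h_i(x_j)}{\sqrt n}+\sum_{z\in D_a}\frac{h_a(z)}{\sqrt{\alpha n}},\\
\mathcal L_n(h)&=\prod_j\Big(1+\frac{h_i(x_j)}{\sqrt n}\Big)\prod_{z\in D_a}\Big(1+\frac{h_a(z)}{\sqrt{\alpha n}}\Big).
\end{align*}
Then $\mathcal L_n(\sqrt nS(u))$ is the likelihood ratio at $u$, and $Z/V_n=\int\mathcal L_n\,d\nu_n$.

We first bound the tail. By the compactness in Lemma \ref{lem:geo}, there are finitely many bounded functions $h^l\in H$
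with $\max_l\langle h^l,S(u)\rangle\ge\|S(u)\|$ for all $u$. Put $T_n=\max_l|\xi_n(h^l)|$, so that $ET_n^2\lesssim1$.
If the data are drawn from the model at $u$, then $\xi_n(h^l)$ has mean $\sqrt n\langle h^l,S(u)\rangle$.
Hoeffding's lemma gives, for $h=\sqrt nS(u)$,
\begin{align}
E[e^{-T_n}\mathcal L_n(h)]=E_u[e^{-T_n}]\lesssim e^{-\|h\|}.\label{eq:tail}
\end{align}
Integrate this using the polynomial bound in (L). We obtain $E[e^{-T_n}Z/V_n]\lesssim1$, so $Z/V_n$ is tight.
We also find that the contribution of $\|h\|>M$ to $Z/V_n$ tends to zero in probability as $M\to\infty$, uniformly in $n$.

Next, multiply the integrand by a continuous cutoff with bounded support.
By Lemma \ref{lem:geo}, the integral is then over a compact set that does not depend on $n$. Uniformly on this set,
\begin{align*}
E[\mathcal L_n(h)\mathcal L_n(h')]=\Big(1+\frac{\langle h_i,h_i'\rangle}n\Big)^n\Big(1+\frac{\langle h_a,h_a'\rangle}{\alpha n}\Big)^{\alpha n}
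\to e^{\langle h,h'\rangle}.
\end{align*}
So $\mathcal L_n$ is asymptotically equicontinuous in mean square.
With a fine partition of unity, we can approximate the integral in mean square by a finite weighted sum of values of $\mathcal L_n$, and the weights converge by (L).
The same approximation applies to the Gaussian integral.
For fixed $h$ we have $\mathcal L_n(h)=\exp\{\xi_n(h)-\|h\|^2/2\}+o_p(1)$, so the finite sums converge in law by the central limit theorem.
Removing the cutoff shows that $\mathcal Z(\nu)$ is finite and that $Z/V_n\to\mathcal Z(\nu)>0$ in law.

It remains to bound $\ln(Z/V_n)$ in $L^2$.
Its positive part is at most $T_n+\{\ln(e^{-T_n}Z/V_n)\}_+$, which is bounded in $L^2$ because $(\ln t)_+^2\le t$.
By Jensen's inequality, $\ln(Z/V_n)$ is at least $\ln\nu_n(\|h\|\le1)$ plus the $\nu_n$-average of $\ln\mathcal L_n$ over the unit ball.
The first term is bounded by (L). The second is bounded in $L^2$ by the last claim of Lemma \ref{lem:geo}.
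\end{proof}

A Gaussian integration gives
\begin{align}
E\ln\int_{\mathbb R^d}e^{\xi(\dot S\vartheta)-\|\dot S\vartheta\|^2/2}d\vartheta=\frac d2\ln(2\pi e)-\frac12\ln\det J.\label{eq:gauss}
\end{align}
Call the following experiments \emph{regular}: $XY$, $XYa$ in Cases 1--4, $Xa$ in Case 1, and every experiment when $r=0$.
They satisfy the formula of \citet{CB90},
\begin{align}
E\ln Z=\frac d2\ln\frac{2\pi e}n+\ln\frac{N_0\varphi^*}{\sqrt{\det J}}+o(1),\label{eq:reg}
\end{align}
where $N_0$ is the number of zeros of $S$ in the minimal model.

To check this, note that these zeros are relabelings of $\theta^*$ by (A2) and (A3), and that $\dot S$ is injective.
If a regular experiment is not exceptional, its parameter is that of the minimal model.
The substitution $\theta=\theta^*+\epsilon\vartheta$ then gives (L) with $V_n=\epsilon^d$,
and $\nu$ is the image of $N_0\varphi^*d\vartheta$ under $\dot S$.
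In an exceptional experiment, $S(u)$ differs by $O(a_0)$ from its value in the minimal model at $\theta=(\bar a,b_1,\dots,b_{K^*})$.
Here $a_0$ is independent of $\theta$, and all moments of $na_0$ are bounded, so (L) holds with the same $V_n$ and $\nu$.
Lemma \ref{lem:free} and Eq.~(\ref{eq:gauss}) give (\ref{eq:reg}).

\subsubsection*{Step 5: Prior volumes}
\begin{lemma}
\label{lem:vol}
In the remaining experiments, $\varphi_n(\rho\le\epsilon)\asymp\epsilon^d\Omega$, where $\Omega$ is as follows.
\begin{center}
\begin{tabular}{ll}
Experiment & $\Omega$\\ \hline
$X$, and $Xa$ in Case 3 & $\epsilon^{r\eta}[0,\beta]^r$\\
$Xa$ in Case 2 & $\epsilon^{r\eta}[0,\beta-e_3]^r$\\
$Xa$ in Case 4 & $\epsilon^{r\eta}[0,r\beta-e_2]$\\
$XYa$ in Case 5 & $\epsilon^{r\eta'}[0,r\beta'-e_2]$\\
$Xa$ in Case 5 & $\epsilon^{r(\eta+\eta')}M_n$
\end{tabular}
\end{center}
\end{lemma}
\begin{proof}
Put $R=\epsilon^{-1/2}=n^{1/4}$. The estimates below are unchanged if $\epsilon$ or $R$ is multiplied by a constant.
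We may therefore impose the bound $\epsilon$ separately on each term and each coordinate in (\ref{eq:rho}).

\emph{Reduction to one cell.}
Fix the cells of the unlabeled samples. They are the same for both samples, since they are defined by the shared block.
For small $\epsilon$ they are nonempty, and $j\in\mathcal C_j$ whenever a labeled sample has the label $j$.
Under a Dirichlet prior, the total weights of the cells and the normalized weights within the cells are independent Dirichlet vectors.
The conditions on the totals have probability $\asymp\epsilon^{K^*-1}$ for each mixing ratio, including $\bar a$ and $\bar c$.

Number the members of one cell $0,\dots,p$, and let $s$ and $t$ be their normalized weights in the initial and the additional sample.
In Case 2 we have $t=s$. For a labeled sample, the vector is a fixed vertex of the simplex.
Let $v(s,t)$ be the volume of the set of $\delta\in[-1,1]^{p+1}$ for which each of
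\begin{align*}
\sum_ks_k\delta_k^2,\qquad\sum_kt_k\delta_k^2,\qquad\Big|\sum_ks_k\delta_k\Big|,\qquad\Big|\sum_kt_k\delta_k\Big|
\end{align*}
is at most $\epsilon$.
The actual range of a component parameter lies between two cubes centered at $b_j^*$, and its prior density is $\asymp1$.
So the cell contributes, up to constants, the prior mean of
\begin{align}
v(s,s)^{e_1}\,v(s,t)^{e_2}\,v(t,t)^{e_3}.\label{eq:cell}
\end{align}
If no additional data involve the cell, (\ref{eq:cell}) is replaced by $v(s,s)^{e_1+e_2}$.

\emph{A component that is large in both samples.}
Suppose that $s_0,t_0\ge1/(2K)$. For $k\ge1$, put
\begin{align*}
\sigma_k=\sqrt{\frac{s_k}{\epsilon s_0}},\qquad\tau_k=\sqrt{\frac{t_k}{\epsilon t_0}},\qquad
\omega_k=\Big(1+\frac{s_k+t_k}\epsilon\Big)^{-1/2}\asymp\frac1{1+\sigma_k+\tau_k}.
\end{align*}
The quadratic conditions confine $(\delta_k)_{k\ge1}$ to the box $|\delta_k|\lesssim\omega_k$.
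The linear conditions confine $\delta_0$ to an interval of length $\asymp\epsilon$, and they require
\begin{align}
\Big|\sum_{k\ge1}(\sigma_k^2-\tau_k^2)\delta_k\Big|\lesssim1.\label{eq:slab}
\end{align}
Conversely, these restrictions with small constants imply all four conditions,
because $s_k\omega_k\le\sqrt\epsilon$ makes $|\delta_0|$ at most a small multiple of $\sqrt\epsilon$.
The slab (\ref{eq:slab}) contains a fraction
\begin{align*}
\asymp\big(1+\max_k|\sigma_k^2-\tau_k^2|\,\omega_k\big)^{-1}\asymp(1+|\sigma-\tau|)^{-1}
\end{align*}
of the box, where $|\cdot|$ is the maximum norm. Therefore
\begin{align}
v(s,t)\asymp\frac{\epsilon}{1+|\sigma-\tau|}\prod_{k=1}^p\frac1{1+\sigma_k+\tau_k}.\label{eq:v}
\end{align}

\emph{The other configurations.}
Suppose that no component has weight at least $1/(2K)$ in both samples.
Renumber so that $s_0$ and $t_1$ are the largest entries. Then $s_0t_1-s_1t_0\ge3/(4K^2)$.
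Given the other coordinates, the linear conditions confine $(\delta_0,\delta_1)$ to an area $O(\epsilon^2)$. Hence
\begin{align}
v(s,t)\lesssim\epsilon^2\prod_{k\ge2}\omega_k.\label{eq:swap}
\end{align}
At least one of $s$ and $t$ has a symmetric Dirichlet law. Exchange its entries $0$ and $1$.
This preserves the prior, $v(s,s)$ and $v(t,t)$, and it produces a component that is large in both samples.
Since $\sigma_k,\tau_k\lesssim R$, the new value (\ref{eq:v}) is at least a constant times the right side of (\ref{eq:swap}).
These configurations therefore do not change the order of the mean of (\ref{eq:cell}).

\emph{The integrals.}
On $s_0\ge1/(2K)$, the Dirichlet law of $s$ has density $\asymp\epsilon^{p\eta}\prod_k\sigma_k^{2\eta-1}$ in $\sigma$.
The range of $\sigma$ lies between $[0,R]^p$ and a constant multiple of this cube. The same holds for $t$ and $\tau$, with $\eta'$.
The factors $\epsilon$ in (\ref{eq:v}) and those from the totals combine to give $\epsilon^d$. We now calculate what remains.

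For $L\ge1$, write $[x_1,\dots]_L=L^x(1+\ln L)^{m-1}$, with $x$ and $m$ as before, so that $[\cdots]_R\asymp[\cdots]$.
We use two elementary relations:
\begin{align}
1+\int_1^L[x_1,\dots,x_l]_\zeta\,\zeta^{y-1}d\zeta&\asymp[0,x_1+y,\dots,x_l+y]_L,\label{eq:int}\\
\int_1^{2R}1\{x\le L\}L^{-e_2-1}dL&\asymp(1+x)^{-e_2}\qquad(0\le x\le R).\label{eq:layer}
\end{align}

A cell without additional data gives
\begin{align*}
\epsilon^{p\eta}\Big\{\int_0^R\sigma^{2\eta-1}(1+\sigma)^{-e_1-e_2}d\sigma\Big\}^p\asymp\epsilon^{p\eta}[0,\beta]^p.
\end{align*}
In Case 2 we have $\tau=\sigma$, and the same calculation holds with $\beta-e_3$ in place of $\beta$.
With a labeled additional sample we have $\tau=0$, and the integrand has the further factor $(1+|\sigma|)^{-e_2}$. By (\ref{eq:layer}) the cell gives
\begin{align*}
\epsilon^{p\eta}\int_1^{2R}[0,\beta]_L^p\,L^{-e_2-1}dL\asymp\epsilon^{p\eta}[0,p\beta-e_2].
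\end{align*}
Exchanging the roles of the samples gives $\epsilon^{p\eta'}[0,p\beta'-e_2]$ for $XYa$ in Case 5.
For $Xa$ in Case 5, the cell gives $\epsilon^{p(\eta+\eta')}\mathcal I_p$, where
\begin{align*}
\mathcal I_p&=\int_{[0,R]^{2p}}(1+|\sigma-\tau|)^{-e_2}\prod_{k=1}^pW(\sigma_k,\tau_k)\,d\sigma\,d\tau,\\
W(\sigma,\tau)&=\frac{\sigma^{2\eta-1}\tau^{2\eta'-1}}{(1+\sigma)^{e_1}(1+\sigma+\tau)^{e_2}(1+\tau)^{e_3}}.
\end{align*}

We multiply over the cells and sum over the finitely many choices of cells, for which $p_1+\dots+p_{K^*}=r$.
Since $(1+x)(1+y)\ge1+\max(x,y)$, we have $\mathcal I_p\mathcal I_{p'}\le\mathcal I_{p+p'}$, and likewise when one sample is labeled.
Thus the order of the sum is attained by putting all the redundant components in one cell.
In Case 3, the largest contribution comes from a cell other than the first, which exists because $K^*\ge2$.
This proves the first four rows of the table.

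\emph{Evaluation of $\mathcal I_r$.}
Let $\Psi(L)$ be the integral of $W$ over $\{(\sigma,\tau)\in[0,R]^2:|\sigma-\tau|\le L\}$.
By (\ref{eq:layer}), $\mathcal I_r\asymp\int_1^{2R}\Psi(L)^rL^{-e_2-1}dL$.
By (\ref{eq:int}), the integral of $W$ over $\tau\le\sigma\le L$ has the order
\begin{align*}
1+\int_1^L[0,2\eta'-e_3]_\sigma\,\sigma^{\beta-1}d\sigma\asymp[0,\beta,\gamma]_L.
\end{align*}
The region $\sigma\le\tau\le L$ gives $[0,\beta',\gamma]_L$ in the same way.
Where $\sigma\asymp\tau\gtrsim1$, we have $W\asymp\sigma^{\gamma-2}$. It follows that, for $1\le L\le R$,
\begin{align}
\Psi(L)\asymp[0,\beta,\gamma]_L+[0,\beta',\gamma]_L+L\int_L^R\sigma^{\gamma-2}d\sigma.\label{eq:Psi}
\end{align}
For the upper bound, split the band at $\max(\sigma,\tau)=2L$.
For the lower bound, use the square $[0,L]^2$ and the strip $\{\sigma\ge L,\ \sigma-L/2\le\tau\le\sigma\}$.
The range $R\le L\le2R$ contributes no larger order than $R/2\le L\le R$.

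We integrate the $r$th power of each term of (\ref{eq:Psi}) against $L^{-e_2-1}dL$.
If $\max(\beta,\gamma)\le0$, the first term gives the order $1$.
Otherwise $[0,\beta,\gamma]_L^r=[\{(r-j)\beta+j\gamma\}_j]_L$, and (\ref{eq:int}) applies.
In both cases we obtain the first quantity in (\ref{eq:M}). The second term gives the second quantity.

In the third term, the inner integral has the order $L^{\gamma-1}$, $\ln(R/L)$ or $R^{\gamma-1}$ when $\gamma<1$, $\gamma=1$ or $\gamma>1$.
These orders are exact for $L\le R/2$ and are upper bounds for $L\le R$.
The result is $[0,r\gamma-e_2]$ for $\gamma<1$, and $[r\gamma-r,r\gamma-e_2]$ for $\gamma>1$.
For $\gamma=1$ it is $(\ln R)^r$, $(\ln R)^{r+1}$ or $R^{r-e_2}$ when $r<e_2$, $r=e_2$ or $r>e_2$.
Each of these agrees with the third quantity in (\ref{eq:M}). Hence $\mathcal I_r\asymp M_n$.
\end{proof}
Both $V_n$ and $\epsilon^d\Omega$ are a power of $n$ times a power of $\ln n$. They have the same order, so $V_n=\epsilon^d\Omega$ for large $n$.

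\subsubsection*{Step 6: Comparison of the constant terms}
Let $\varphi_3^*$ be the prior density of $\theta_3$ at its true value in the minimal model, with $\varphi_3^*=1$ if $d_3=0$.
The idea of the next lemma is that a flat prior gives the best translation-invariant prediction; see \citet{LB04}.

\begin{lemma}
\label{lem:comp}
In Cases 2--4, if $Q_n=1$, then
\begin{align*}
E\ln\frac{Z_X}{Z_{Xa}}\ge\frac{d_3}2\ln\frac n{2\pi e}-\ln\varphi_3^*+\frac12\ln\frac{\det J_X}{\det I_X}+o(1).
\end{align*}
\end{lemma}
\begin{proof}
Let $\nu$ on $H_i$ and $\nu^a$ on $H=H_i\oplus H_a$ be the limit measures of $X$ and $Xa$.
Since $Q_n=1$, their normalizations satisfy $V_n^a=\epsilon^{d_3}V_n$.
We write $S,\dot S$ for the maps of $Xa$, and $S_i,\dot S_i$ for those of $X$.

\emph{Translation invariance.}
Fix a direction $\vartheta\in\mathbb R^d$ with entries $\dot a_j,\dot b_j,\dot c_j$, where $\sum_j\dot a_j=\sum_j\dot c_j=0$ and absent entries are zero.
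Choose smooth functions $\zeta_j$ on $B_2$ with $\zeta_j(b_k^{*(2)})=1\{j=k\}$.
Choose also smooth functions $\chi_l$, supported in the interior of $B_l$, that equal one at the true values.
Define $u_t$ by applying the following maps to the coordinates that are present and then normalizing the mixing ratios:
\begin{align*}
b_k^{(l)}&\mapsto b_k^{(l)}+t\,\chi_l(b_k^{(l)})\sum_j\zeta_j(b_k^{(2)})\,\dot b_j^{(l)},\\
a_k&\mapsto a_k\exp\Big\{t\sum_j\zeta_j(b_k^{(2)})\,\dot a_j/a_j^*\Big\},\qquad
\bar c_j\mapsto\bar c_j\exp(t\dot c_j/c_j^*).
\end{align*}
For small $t$, the map $u\mapsto u_t$ is a diffeomorphism of the parameter space.
Its Jacobian is $1+O(t)$, and it multiplies each weight by $1+O(t)$. So it changes the prior by a uniform factor $1+o(1)$.

The derivative $\partial_tS(u_t)$ is continuous in $(t,u)$.
At $t=0$, its part for each sample depends on $u$ only through the mixing measure of that sample (with the labels, if they are given).
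These measures are the true ones when $\rho(u)=0$, and there the derivative equals $\dot S\vartheta$.
By compactness, $\sqrt n\{S(u_\epsilon)-S(u)\}$ is bounded, and it tends to $\dot S\vartheta$ uniformly on $\|S(u)\|\le M\epsilon$ for each $M$.
Applying (L) to Lipschitz functions shows that $\nu^a$ is invariant under translation by $\dot S\vartheta$.

Write $h=\dot S\vartheta+h^\perp$, with $h^\perp$ orthogonal to the range of $\dot S$.
The invariance implies $\nu^a=d\vartheta\otimes\mu^a(dh^\perp)$ for some measure $\mu^a$.
In the same way, $\nu$ is the product of Lebesgue measure and a measure $\mu$ on
$H_0$, the orthogonal complement of the range of $\dot S_i$ in $H_i$.
By Lemma \ref{lem:free} and Eq.~(\ref{eq:gauss}), it suffices to prove
\begin{align}
E\ln\mathcal Z(\mu^a)\le\ln\varphi_3^*+E\ln\mathcal Z(\mu).\label{eq:goal}
\end{align}

\emph{Domination.}
Choose a bounded linear map $\ell:H\to\mathbb R^{d_3}$ with $\ell\dot S\vartheta=\vartheta_3$. We claim that, for Borel sets $A$ and $A'$,
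\begin{align}
\nu^a\{h_i\in A,\ \ell h\in A'\}\le\varphi_3^*\,\nu(A)\,\mathrm{vol}(A').\label{eq:dom}
\end{align}
If $d_3=0$, the priors and the normalizations agree, and (\ref{eq:dom}) follows from (L).
Otherwise, let $F\ge0$ be continuous with compact support, and fix $M$.
The map $S_i$ depends only on the parameter $w$ of the initial model.
It therefore suffices to show that, uniformly in $w$,
\begin{align}
\int F(\sqrt n\,\ell S(u))\,1\{\|S(u)\|\le M\epsilon\}\,\varphi_n(du|w)\le\epsilon^{d_3}\Big\{\varphi_3^*\int F+o(1)\Big\}.\label{eq:cond}
\end{align}
Indeed, multiply (\ref{eq:cond}) by a nonnegative test function of $\sqrt nS_i(w)$, integrate over $w$, and let first $n$ and then $M$ tend to infinity.
This gives (\ref{eq:dom}) for products of test functions, and hence for Borel sets by regularity.

In Cases 3 and 4, the remaining variable given $w$ is $\theta_3$.
On the event in (\ref{eq:cond}), all parameters of the labeled sample are within $O(\epsilon)$ of their true values.
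On such a ball, the derivative of $\theta_3\mapsto\ell S(u)$ is the identity plus $o(1)$, and the prior density is $\varphi_3^*+o(1)$.
A change of variables gives (\ref{eq:cond}).

In Case 2, choose in each cell a component of largest weight, and call it the leader. This choice depends only on $w$.
We integrate first over the third blocks of the leaders, which have $d_3$ coordinates in total.
On the event, every leader is within $O(\sqrt\epsilon)$ of its true value.
If all the other weights are at most $\sqrt\epsilon$, the leaders have weights $a_j^*+o(1)$, and the same change of variables applies.
Otherwise some other component has weight above $\sqrt\epsilon$, and (\ref{eq:rho}) forces $|\delta_k^{(3)}|\lesssim\epsilon^{1/4}$ for it.
This has conditional probability $o(1)$.
Given the other components, the linear terms of (\ref{eq:rho}) confine the third blocks of the leaders to a volume $O(\epsilon^{d_3})$.
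The left side of (\ref{eq:cond}) is then $o(\epsilon^{d_3})$. This proves (\ref{eq:dom}).

\emph{Conclusion.}
Let $P_0$ be the orthogonal projection of $H$ onto $H_0$, and note that $P_0\dot S=0$.
Let $\ell_i$ be the left inverse of $\dot S_i$ that vanishes on $H_0$. Then $h\mapsto(\ell_ih_i,\ell h)$ is a left inverse of $\dot S$.
For $A\subset H_0$, the product forms of the two measures and (\ref{eq:dom}) give
\begin{align*}
\mu^a(P_0^{-1}A)=\nu^a\big\{(\ell_ih_i,\ell h)\in[0,1)^d,\ P_0h\in A\big\}\le\varphi_3^*\,\mu(A).
\end{align*}
Given the restriction of $\xi$ to $H_0$, the conditional mean of $e^{\xi(h)-\|h\|^2/2}$ is $e^{\xi(P_0h)-\|P_0h\|^2/2}$.
Hence $E[\mathcal Z(\mu^a)/\mathcal Z(\mu)]\le\varphi_3^*$, and Jensen's inequality gives (\ref{eq:goal}).
\end{proof}

\subsubsection*{Step 7: Completion of the proof}
By Eq.~(\ref{eq:reg}) and Lemmas \ref{lem:limit}--\ref{lem:vol}, the sequence $E\ln Z-\ln(\epsilon^d\Omega)$ converges in every experiment,
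where $\Omega=1$ in the regular ones.
In (\ref{eq:four}) the factors $\epsilon^d$ cancel.
The remaining product $\Pi_n\Omega_X\Omega_{XYa}/\Omega_{Xa}$ is asymptotic to a positive constant times $Q_n$.
Together with Theorem \ref{th:pos}, this proves (i).

For $r=0$, Eqs.~(\ref{eq:four}) and (\ref{eq:reg}) give the limit $C_0+\ln(K!/N_0)$, where $N_0$ is the number of zeros for $Xa$.
This number is $K!$ in Cases 2 and 5, $(K-1)!$ in Case 3, and $1$ in Cases 1 and 4. This proves (iii).

In Cases 1--4, the formula for $Q_n$ shows that $Q_n\to\infty$ or $Q_n=1$.
In Case 1, $Q_n=1$ only for $r=0$, which is covered by (iii). In Cases 2--4, Eq.~(\ref{eq:reg}) gives
\begin{align}
E\ln\frac{Z_{XY}}{Z_{XYa}}=\frac{d_3}2\ln\frac n{2\pi e}-\ln\varphi_3^*+\frac12\ln\frac{\det J_{XY}}{\det I_{XY}}+o(1).\label{eq:XYdiff}
\end{align}
When $Q_n=1$, we subtract this from the bound of Lemma \ref{lem:comp} and find that the limit of (\ref{eq:four}) is at least $C_0$.
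This proves (ii). {\bf (End of Proof)}

\subsection{Proof of Corollary \ref{cor:phase}}
The coefficient $\Lambda$ is the power of $n$ in $Q_n$, and Cases 1--4 are immediate.
For Case 5, put $x=r\beta$, $y=r\beta'$ and $\kappa=re_2-\min(r,e_2)\ge0$. Then
\begin{align*}
4\Lambda=x_++(y-e_2)_+-\max\{0,\ x-e_2,\ y-e_2,\ x+y+\kappa\}.
\end{align*}
If $x\le0$, this equals $\min(0,-\Delta)$.
If $x>0$ and $y+\kappa\ge0$, the last entry attains the maximum, and $4\Lambda=-\Delta\le0$.
If $x>0$ and $y+\kappa<0$, then $\Delta=y+\kappa$ and $4\Lambda=\min(x,e_2,-\Delta)$.
All three agree with the stated formula.

Eq.~(\ref{eq:D}) and Lemma \ref{lem:vol} give
\begin{align}
nD(n)=\ln\big(n^{r\eta/2}[0,\beta]^r\big)+O(1).\label{eq:Dn}
\end{align}
Under the assumptions of (\ref{eq:ratio}), we have $nD(n)/\ln n\to r\eta/2$ and $-4\Lambda=\Delta=2r\eta+(e_2-r)_+$.
This gives (\ref{eq:ratio}). {\bf (End of Proof)}

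\subsection{Calculation of the Constant Term}
When $Q_n=1$, the constant $C_1$ is part of the leading term. We identify it in two situations with $r\ge1$.
In Case 5, for $s,t\in(0,\infty)^r$ and component parameters $b_1,\dots,b_r$, let $h$ be the projection of
\begin{align}
\sum_{k=1}^r\Big(s_k\Big\{\frac{f(\cdot|b_k)}q-1\Big\},\ \sqrt\alpha\,t_k\Big\{\frac{g(\cdot|b_k)}{q_a}-1\Big\}\Big)\label{eq:h}
\end{align}
onto the orthogonal complement of the range of $\dot S$. Define
\begin{align*}
G_{Xa}=E\ln\int e^{\xi(h)-\|h\|^2/2}\prod_{k=1}^rs_k^{\eta-1}t_k^{\eta'-1}\varphi(b_k)\,ds_k\,dt_k\,db_k.
\end{align*}
Define $G_X$ by omitting $t$ and $G_{XYa}$ by omitting $s$, each with the map $\dot S$ of its own experiment.

\begin{proposition}
\label{prop:const}
(a) In Case 2 with $g=f$ and $e_1=e_3=0$,
\begin{align*}
C_1=r\min\Big(\frac\eta2,\frac{e_2}4\Big)\ln(1+\alpha).
\end{align*}
(b) In Case 5 with $\beta<0$, $r\beta'<e_2$ and $\Delta<0$, we have $Q_n=1$ and $C_1=G_X+G_{XYa}-G_{Xa}$.
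\end{proposition}
\begin{proof}
(a) The experiment $Xa$ is the experiment $X$ with sample size $(1+\alpha)n$.
Hence $E\ln(Z_X/Z_{Xa})\to\lambda\ln(1+\alpha)$, where $\lambda=d/2+r\min(\eta/2,e_2/4)$ by Lemma \ref{lem:vol}.
Now use (\ref{eq:XYdiff}) and $J_X=(1+\alpha)I_X$.

(b) Here $\Delta=r\gamma-\min(r,e_2)$, and all the brackets in Lemma \ref{lem:vol} equal one.
So the integrals over $\sigma$ and $\tau$ in its proof converge as $R\to\infty$,
and the region $|\sigma|+|\tau|>M$ carries a fraction of the volume that tends to zero as $M\to\infty$.
The configurations in (\ref{eq:swap}) are negligible by dominated convergence.
Indeed, their value of $v(s,t)$ is $O(\epsilon(1+|\sigma|+|\tau|)^2)$ times the value after the exchange, and this factor is bounded and tends to zero pointwise.

We may therefore find $\nu$ by keeping $r$ components at weights $a_k=\epsilon s_k$ and $c_k=\epsilon t_k$ with $s_k,t_k\le M$, and then letting $M\to\infty$.
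The other components have the parameter $\theta^*+\epsilon\vartheta$, and $\sqrt nS$ tends to $\dot S\vartheta$ plus (\ref{eq:h}).
The rescaled prior tends to a constant times the product of $\varphi^*d\vartheta$ and the measure in the definition of $G$.
With $k_\eta=\Gamma(K\eta)/\{\Gamma(K^*\eta)\Gamma(\eta)^r\}$, this constant is
$k_\eta K!/r!$ for $X$, $k_{\eta'}$ for $XYa$, and $k_\eta k_{\eta'}K!/r!$ for $Xa$.
The constants cancel in (\ref{eq:four}). Integrating over $\vartheta$ by (\ref{eq:gauss}) gives $C_0$, and the stated terms remain.
\end{proof}

\subsection{Application to the Choice of Hyperparameters and Data Sets}
Consider Case 5 with $r\ge1$. By Corollary \ref{cor:phase}, harm of order $\ln n/n$ is excluded for every $\eta$ if and only if
\begin{align*}
2\eta'\le e_3+\min(1,e_2/r).
\end{align*}
Since $r\le K-2$, this can be ensured without knowing $K^*$.

If $e_1=e_3=0$ and a common hyperparameter $\eta=\eta'$ is used, such harm occurs exactly when
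\begin{align*}
\eta>\frac{e_2+\min(1,e_2/r)}4.
\end{align*}
For a single sample, \citet{RM11} showed that $\eta<e_2/2$ empties the redundant components.
Our threshold is smaller unless $e_2=r=1$, and it is about half as large when $e_2$ is large.
The usual rule for one sample therefore does not protect the clustering from a second sample.

As an example, take the two one-dimensional Gaussian clusters and the four additional data sets in Section 4.4 of \citet{Y16b}.
Fit $K=3$ components with uniform priors on the mixing ratios. Then $r=e_2=\eta=\eta'=1$, and $nD(n)=\frac34\ln n+O(1)$ by (\ref{eq:Dn}).
Theorem \ref{th:main} and Proposition \ref{prop:const} give the following values.
\begin{center}
\begin{tabular}{lll}
Additional data & Case & $n\{D(n)-D_a(n)\}$\\ \hline
same source & 2, $e_3=0$ & $C_0+\frac14\ln(1+\alpha)+o(1)$\\
first cluster only & 3 & finite limit, at least $C_0$\\
added feature & 2, $e_3=1$ & $\frac14\ln n-\ln\ln n+O(1)$\\
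changed class prior & 5 & $-\frac14\ln n+O(1)$
\end{tabular}
\end{center}
For $K=2$, the criterion of that paper ranks the data from one cluster first and the data with the changed class prior second.
With one redundant component, the added feature becomes the best choice, and the changed class prior is worse than using no additional data.

\section{Discussion}
\label{sec:Dis}
We explain the mechanism behind the main theorem and then compare it with earlier results.

\subsection{Interpretation of Theorem \ref{th:main}}
The proof of Lemma \ref{lem:vol} shows two extreme ways in which a redundant component can agree with the data.
It can be nearly empty, with weight of order $n^{-1/2}$.
It can also keep a large weight and lie within $n^{-1/4}$ of a true component.
The second state is worse for clustering, because it divides a true cluster among several labels.

In Cases 1--4, the additional data only place further restrictions on these states.
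In Case 5, the additional sample is unlabeled and has its own weights, and a large $\eta'$ favors dividing one of its clusters.
This brings the shared parameters of the redundant components close to a true component.
Once they are there, the initial sample can use them at little cost, even if its own prior would have emptied them.

The two samples must also fit the mean of each cell with the same component parameters. This is the condition (\ref{eq:slab}).
It can be met by $e_2$ restrictions on the positions of the components, or by $r$ restrictions that make the two weight vectors agree.
The cheaper choice produces the term $\min(r,e_2)$ in $\Delta$.

The harm in Case 5 is not caused by the names of the labels.
The two estimates are symmetric in the labels in this case.
Measuring the divergence between the induced partitions therefore changes each of $nD(n)$ and $nD_a(n)$ by at most $\ln K!$.

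\subsection{Comparison with the Results of Former Studies}
For $r=0$ and unlabeled additional data, Theorem \ref{th:main} reduces to the formula of \citet{Y16b}.
For labeled data it has the further term $\ln K!$ or $\ln K$.
This term appears because a symmetric prior gives equal mass to all relabelings, whereas the earlier expansion counts one of them.
Theorem \ref{th:pos} shows that the negative coefficient allowed by the earlier theorem cannot occur for positive component densities.

For redundant models without additional data, \citet{Y16a} expressed $D(n)$ through the poles of two zeta functions
and proved the lower bound $r\eta/2$ for the coefficient of $\ln n/n$.
Eq.~(\ref{eq:Dn}) shows that, under our conditions, this bound is attained exactly when $\beta\le0$.
The change at $\beta=0$ is the single-sample transition of \citet{RM11}.
For groups that share categorical components, which do not satisfy (A2), \citet{Ha21} obtained the exact coefficient of the prediction error.
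The new parts of the present analysis are the two-sample volumes in Lemma \ref{lem:vol},
the comparison in Lemma \ref{lem:comp}, and the resulting classification of additional data.

Our results have three limitations.
Theorem \ref{th:main} concerns the five families above with proportional sample sizes, while the regular formula allows any regular additional model.
Condition (A2) excludes Gaussian components whose means and variances are both unknown.
Finally, in Case 5 with $r\ge1$ and $Q_n=1$, we have proved that the limit $C_0+C_1$ exists,
and we have represented it for small hyperparameters, but we have not determined its sign.

\section{Conclusion}
\label{sec:Con}
We derived the asymptotic effect of additional data on Bayesian clustering with any number of redundant components.
Without redundancy, correctly specified additional data always reduce the asymptotic error when the component densities are positive.
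With redundancy, this remains true for labeled data and for unlabeled data that share the mixing ratio.
Unlabeled data with their own mixing ratio increase the leading coefficient of the error exactly when $\Delta>0$,
and a sufficiently small hyperparameter for that mixing ratio prevents this increase.

\end{document}
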